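\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}

\def\R{\mathbb{R}}
\def\B{\mathbb{B}}
\def\F{\mathcal{F}}
\def\Limsup{\mathop{{\rm Lim}\,{\rm sup}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title[The weakest constraint qualification at infinity]{The weakest constraint qualification at infinity for nonsmooth minimax programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Tuyen, Bae and Kim obtained Karush--Kuhn--Tucker conditions at infinity for nonsmooth minimax problems under a constraint qualification of Mangasarian--Fromovitz type. We determine exactly the constraint systems for which their conclusion holds for all objectives. The answer is given by an escape game, and it reduces to an explicit inclusion of cones when the feasible set is convex. We also find the weakest constraint qualification for a sharper conclusion, which is localized along a minimizing sequence and includes complementary slackness. Applications to vector optimization are given.
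\end{abstract}

\maketitle

\section{Introduction}

We consider the minimax problem
\begin{equation}\label{P}
\min_{x\in\F}\ \varphi(x):=\max_{1\le i\le m}f_i(x),\qquad
\F:=\{x\in\Omega\mid g_j(x)\le0,\ j=1,\dots,p\},\tag{P}
\end{equation}
where $\Omega\subset\R^n$ is closed, $\F$ is unbounded, and the functions $f_i,g_j$ are lower semicontinuous and Lipschitz at infinity.

When the infimum of \eqref{P} is finite but not attained, minimizing sequences are unbounded and multipliers must be sought at infinity. For polynomial data such conditions were found by Pham \cite{Pham}; see also \cite{JLP}. For nonsmooth data, the necessary normal cones and subdifferentials were introduced by Nguyen and Pham \cite{NP} and by Kim, Nguyen and Pham \cite{KNP}. Using them, Tuyen, Bae and Kim \cite[Theorem 3.1]{TBK} proved the following. If the infimum is finite and some minimizing sequence tends to infinity, then there are $\alpha\in\R^m_+\setminus\{0\}$ and $\beta\in\R^p_+$ with
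\begin{equation}\label{KKT}
0\in\sum_{i=1}^m\alpha_i\partial f_i(\infty)+\sum_{j=1}^p\beta_j\partial g_j(\infty)+N_\Omega(\infty),\tag{KKT}
\end{equation}
provided that
\begin{equation}\label{CQ}
0\notin\sum_{j=1}^p\beta_j\partial g_j(\infty)+N_\Omega(\infty)\quad\text{for all }\beta\in\R^p_+\setminus\{0\}.\tag{CQ}
\end{equation}

The closest other result is due to Tuyen \cite{Tuyen}. He showed that \eqref{CQ} implies an error bound at infinity and that, for $\Omega=\R^n$, such an error bound already yields multipliers; his data need not be Lipschitz. Both proofs bound $N_\F(\infty)$ by the constraint terms in \eqref{KKT}. Later work includes the directional theory of Kien, Tuyen and Nghi \cite{KTN}, the convex theory of Bao and Nam \cite{BN}, and the dual conditions along sequences of Cuong, Kruger and Thao \cite{CKT}. At a finite point and for smooth data, Gould and Tolle \cite{GT} proved that Guignard's constraint qualification is the weakest one; see \cite{HR,SV} for several objectives. We know of no such characterization at infinity.

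Our main result, Theorem \ref{main}, supplies one. Without any further assumption on the data, it gives a condition on the constraints that is \emph{necessary and sufficient} for the conclusion of \cite[Theorem 3.1]{TBK} to hold for all objectives. The condition says that a runner, whose steps an adversary restricts by means of the constraint subgradients, cannot leave $\F$ at a linear rate. It is strictly weaker than \eqref{CQ}, than the error bound at infinity, and than the normal cone estimate just mentioned. It cannot be expressed through the multiplier cone, the normal cone at infinity and the asymptotic cone of $\F$ alone (Example \ref{spiral}). Theorem \ref{explicit} makes it explicit in the principal special cases.

We also show that, under \eqref{CQ} with $p\ge1$, the inclusion \eqref{KKT} holds whenever the infimum is finite, even if all minimizing sequences are bounded. A sharper condition is therefore needed to detect minimizers at infinity. Theorem \ref{local} provides one, with complementary slackness, again under the weakest possible constraint qualification.

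Several of our tools are classical. The link between subgradient inequalities and games, and the device of steering by an auxiliary guide point, come from Krasovskii and Subbotin \cite{KS,Subbotin}. Lemma \ref{decrease} is a form of the decrease principle in \cite{CLSW}, where exact penalization can also be found. Lemma \ref{flat} is in the spirit of weighted Ekeland principles \cite{Zhong}.

Section \ref{S2} fixes notation and analyzes the game. Section \ref{S3} contains the optimality conditions, Section \ref{S4} treats vector optimization, and Section \ref{S5} concludes.

\section{Preliminaries}\label{S2}

\subsection{Normal cones and subdifferentials}
We write $\B_r(x)$ for the closed ball, $\B_r:=\B_r(0)$, $d_S$ for the distance to $S$, and $\Delta_m$ for the unit simplex of $\R^m$. A \emph{cone} contains $0$ but need not be closed or convex. Its polar is $K^\circ:=\{d\mid\langle w,d\rangle\le0\ \forall w\in K\}$. The symbols $\widehat\partial u$, $\partial u$, $N_S$ and $T_S$ denote the regular subdifferential, the limiting subdifferential, the limiting normal cone and the contingent cone.

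We use the following facts about locally Lipschitz functions \cite{Mord,RW}. The mapping $\partial u=\Limsup\widehat\partial u$ has closed graph and nonempty values, bounded by the local Lipschitz modulus. A local minimizer $x$ of $u$ on a closed set $S$ satisfies $0\in\partial u(x)+N_S(x)$ (Fermat rule). One has $\partial(u_1+u_2)\subset\partial u_1+\partial u_2$ (sum rule). Every element of $\partial(\max_iu_i)(x)$ lies in $\sum_i\alpha_i\partial u_i(x)$ for some $\alpha\in\Delta_m$ supported on the indices active at $x$ (maximum rule).

The first lemma relates subgradients to descent within a cone.

\begin{lemma}\label{decrease}
Let $u$ be Lipschitz on a neighborhood of $\B_s(z)$, where $s>0$, and let $\mu\in\R$.
\begin{enumerate}[\rm(i)]
\item If $P$ is a closed convex cone and $\|v+w\|\ge\mu$ for all $w\in P$, $y\in\B_s(z)$ and $v\in\partial u(y)$, then $\min\{u(z+d)\mid d\in P^\circ\cap\B_s\}\le u(z)-\mu s$.
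\item If $w\in\R^n$ and $\min\{u(z+d)\mid d\in\B_\sigma,\ \langle w,d\rangle\le0\}\le u(z)-\mu\sigma$ for all small $\sigma>0$, then $\|v+w\|\ge\mu$ for all $v\in\widehat\partial u(z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We may assume $\mu>0$. For $0<\mu'<\mu$, let $d$ minimize $u(z+d)+\mu'\|d\|$ on $P^\circ\cap\B_s$. If $\|d\|<s$, then $0\in\partial u(z+d)+\B_{\mu'}+N_{P^\circ}(d)$, which is impossible because $N_{P^\circ}(d)\subset P$. Hence $u(z+d)+\mu's\le u(z)$. Let $\mu'\uparrow\mu$.

(ii) For the steps $d$ in question,
$u(z+d)-u(z)\ge\langle v+w,d\rangle-o(\sigma)\ge-\|v+w\|\sigma-o(\sigma)$.
\end{proof}

\subsection{Normal cones and subdifferentials at infinity}
A lower semicontinuous function $u\colon\R^n\to\R$ is \emph{Lipschitz at infinity} if it is Lipschitz outside some ball. By McShane's extension theorem, it then agrees outside that ball with a Lipschitz function on $\R^n$. For such $u$ and a closed unbounded set $S$, the constructions of \cite{KNP} are
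\[
\partial u(\infty)=\Limsup_{x\to\infty}\partial u(x),\qquad
N_S(\infty)=\Limsup_{x\in S,\ x\to\infty}N_S(x).
\]
The set $\partial u(\infty)$ is nonempty and compact. Passing to the limit gives the sum and maximum rules at infinity, the latter with no restriction on the support of $\alpha$. The Fermat rule at infinity (\cite[Theorem 6.1]{KNP}, \cite[Theorem 2.1]{TBK}) states that $0\in\partial u(\infty)+N_S(\infty)$ if $\inf_Su$ is finite and some minimizing sequence tends to infinity.

Put
\[
\lambda_S(u):=\liminf_{x\in S,\ x\to\infty}\frac{u(x)}{\|x\|}.
\]
Given numbers $b_\varepsilon\ge0$ for $0<\varepsilon\le1$, we shall twice use the function
\begin{equation}\label{omega}
\omega(t):=\inf_{0<\varepsilon\le1}(\varepsilon t+b_\varepsilon),\qquad t\ge0.
\end{equation}
It is nonnegative, nondecreasing, concave and $1$-Lipschitz. Since $\omega(t)=o(t)$ as $t\to\infty$, its right derivative $\omega'(t)$ decreases to $0$.

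The next lemma shows that subgradients at infinity do not distinguish an unattained infimum from the equality $\lambda_S(u)=0$.

\begin{lemma}\label{flat}
Let $u$ be Lipschitz at infinity with $\lambda_S(u)=0$. Then there is a Lipschitz function $\phi\colon\R^n\to\R$ such that $\phi>0$ on $S$, $\inf_S\phi=0$ and $\partial\phi(\infty)=\partial u(\infty)$. In particular, $0\in\partial u(\infty)+N_S(\infty)$.
\end{lemma}

\begin{proof}
We may assume that $u$ is Lipschitz on $\R^n$. Choose $x_k\to\infty$ in $S$ with $u(x_k)=o(\|x_k\|)$. There is $\omega$ of the form \eqref{omega} such that $u\ge-\omega(\|\cdot\|)$ on $S$ and $u(x_k)\le\omega(\|x_k\|)$ for all $k$. Set $u_1:=u+\omega(\|\cdot\|)$, $E(t):=2\omega(t)+\log(1+t)$ and
\[
H(t):=\min_{y\in S}\big\{u_1(y)+|E(t)-E(\|y\|)|\big\}.
\]
The minimum exists because $u_1\ge0$ on $S$ and $E(t)\to\infty$. We have $|H(t)-H(t')|\le|E(t)-E(t')|$, and $H(\|y\|)\le u_1(y)$ for $y\in S$.

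Let $y_k$ attain the minimum for $t=\|x_k\|$. From $H(\|x_k\|)\le2\omega(\|x_k\|)$ we get $E(\|y_k\|)\ge\log(1+\|x_k\|)$, so $y_k\to\infty$. Moreover,
\[
H(\|y_k\|)\ge H(\|x_k\|)-|E(\|x_k\|)-E(\|y_k\|)|=u_1(y_k).
\]
Thus $\phi:=u_1-H(\|\cdot\|)+(1+\|\cdot\|)^{-1}$ is Lipschitz, positive on $S$, and $\phi(y_k)\to0$. The local Lipschitz modulus of $\phi-u$ tends to $0$ at infinity, so $\partial\phi(\infty)=\partial u(\infty)$ by the sum rule. The last assertion is the Fermat rule at infinity for $\phi$.
\end{proof}

\subsection{An escape game}
Let $K\subset\R^n$ be a cone. In round $i$ an adversary names a vector $w_i\in K$ and a duration $s_i\in(0,1]$. A runner replies with a step $d_i$ such that
\[
\|d_i\|\le s_i,\qquad\langle w_i,d_i\rangle\le0.
\]
A \emph{history} is a finite, possibly empty, list $h=((w_1,s_1),\dots,(w_N,s_N))$. A \emph{strategy} gives each $d_i$ as a function of the first $i$ pairs. A \emph{rate} is any function $c\colon K\to(0,1]$. We write
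\[
z(h):=\sum_{i=1}^Nd_i,\qquad t(h):=\sum_{i=1}^Ns_i,\qquad q(h):=\sum_{i=1}^Nc(w_i)s_i,
\]
and identify a strategy with its displacement $z(\cdot)$.

\begin{definition}\label{escape}
Let $S\subset\R^n$ be closed.
\begin{enumerate}[(i)]
\item $S$ is \emph{$K$-escapable at infinity} if there are a rate $c$, an unbounded set $X\subset S$ and strategies $z_x$, $x\in X$, such that for every $\varepsilon>0$ there is $b_\varepsilon\ge0$ with
\begin{equation}\label{esc}
d_S(x+z_x(h))\ge q(h)-\varepsilon t(h)-b_\varepsilon\quad\text{for all }x\in X\text{ and all }h.
\end{equation}
\item If $0\in S$, then $S$ is \emph{$K$-escapable at the origin} if there are a rate $c$ and a strategy $z$ such that, for every $\varepsilon>0$, one has $d_S(z(h))\ge q(h)-\varepsilon t(h)$ whenever $t(h)$ is small enough.
\end{enumerate}
\end{definition}

Letting the rate depend on $w$ is what allows $K$ to be nonclosed. The following duality is the core of the paper.

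\begin{proposition}\label{dual}
A closed unbounded set $S$ is $K$-escapable at infinity if and only if there is a Lipschitz function $u\colon\R^n\to\R$ with $\lambda_S(u)=0$ and $0\notin\partial u(\infty)+K$.
\end{proposition}

\begin{proof}
Suppose that \eqref{esc} holds. With $\omega$ from \eqref{omega}, define
\[
u(y):=\inf_{x\in X,\ h}\big\{\|y-x-z_x(h)\|-q(h)+\omega(t(h)+\|y\|)\big\}.
\]
By \eqref{esc}, each term is at least $\|y-x-z_x(h)\|-d_S(x+z_x(h))\ge-d_S(y)$. Hence $u$ is finite, $2$-Lipschitz and nonnegative on $S$. The empty history gives $u(x)\le\omega(\|x\|)$ on $X$, so $\lambda_S(u)=0$.

Fix $y\in\R^n$, $w\in K$ and $s\in(0,1]$. Given $x$ and $h$, append $(w,s)$ to $h$ and let $d$ be the runner's reply. The term of the longer history at $y+d$ exceeds the term of $h$ at $y$ by at most $-c(w)s+2s\,\omega'(\|y\|)$. Taking the infimum over $x,h$ and using Lemma \ref{decrease}(ii), we obtain
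\[
\|v+w\|\ge c(w)-2\omega'(\|y\|)\quad\text{for all }v\in\widehat\partial u(y).
\]
Therefore $\|v+w\|\ge c(w)>0$ for all $v\in\partial u(\infty)$ and $w\in K$.

Conversely, let $u$ be as in the statement. By Lemma \ref{flat} and scaling, we may assume that $u$ is $1$-Lipschitz, positive on $S$, and $\inf_Su=0$. Then $u\ge-d_S$, and $\{x\in S\mid u(x)\le1\}$ is unbounded. Put $C:=\partial u(\infty)\subset\B_1$ and
\[
c(w):=\operatorname{dist}(-C,\R_+w),\qquad
\eta(r):=\sup\{d_C(v)\mid v\in\partial u(y),\ \|y\|\ge r-2\}.
\]
Since $-C$ is compact and disjoint from $K$, the function $c$ is a rate. The function $\eta$ is nonincreasing, at most $2$, and tends to $0$. Let
\[
\rho(t):=\tfrac12c(0)\log(1+t)+u(0)-1.
\]
Choose $R,T>0$ with $\eta(R)\le c(0)/2$ and $\rho(T)\ge R$, and set
\[
X:=\{x\in S\mid u(x)\le1,\ \|x\|\ge R+2T\}.
\]

The runner must avoid being driven into a bounded region, where nothing is known about $\partial u$. For this purpose the runner keeps a guide point $y_i$, starting from $y_0=x\in X$. Write $t_i:=s_1+\dots+s_i$ and $\theta_i:=s_i/(1+t_{i-1})$. In round $i$, the step $d_i$ minimizes $u(y_{i-1}+d)$ over all admissible steps $d$. The new guide $y_i$ minimizes $u$ on $\B_{\theta_i}(y_{i-1}+d_i)$. With $\eta_i:=\eta(\|y_{i-1}\|)$, Lemma \ref{decrease}(i) for $P=\R_+w_i$ and for $P=\{0\}$ gives
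\begin{equation}\label{guide}
u(y_i)\le u(y_{i-1})-s_i\,(c(w_i)-\eta_i)_+-\theta_i\,(c(0)-\eta_i)_+.
\end{equation}
As $s_i\le1$, comparison with $\int dt/(1+t)$ yields
\begin{equation}\label{log}
\log(1+t_N)\le\theta_1+\dots+\theta_N\le2\log(1+t_N).
\end{equation}

We claim that $\|y_N\|\ge\max\{R,\rho(t_N)\}$ for all $N$. Suppose that $\|y_i\|\ge R$ for $i<N$. By \eqref{guide} and \eqref{log},
\[
u(0)-\|y_N\|\le u(y_N)\le1-\tfrac12c(0)\log(1+t_N),
\]
that is, $\|y_N\|\ge\rho(t_N)$. If $t_N\ge T$, this is at least $R$. Otherwise $\|y_N\|\ge\|x\|-2t_N\ge R$. The claim follows by induction.

The runner's position $x+z_x(h)$ is within $\theta_1+\dots+\theta_N$ of $y_N$. Summing \eqref{guide} and using $d_S\ge-u$, we get
\[
d_S(x+z_x(h))\ge q(h)-1-2\log(1+t_N)-\sum_{i=1}^Ns_i\,\eta(\rho(t_{i-1})).
\]
Given $\varepsilon>0$, choose $T_\varepsilon>0$ with $\eta(\rho(T_\varepsilon))\le\varepsilon/2$. The last sum is then at most $2(T_\varepsilon+1)+\varepsilon t_N/2$. This proves \eqref{esc}.
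\end{proof}

The small-time version of this duality needs no guide.

\begin{proposition}\label{dual0}
A closed set $S\ni0$ is $K$-escapable at the origin if and only if some function $u$, Lipschitz near $0$, has a local minimum on $S$ at $0$ and satisfies $0\notin\partial u(0)+K$. In this case $u$ can be chosen $1$-Lipschitz on $\R^n$, with $u(0)=0$ and $u\ge-d_S$.
\end{proposition}

\begin{proof}
Let $u$ be given. After adding a constant and scaling, there is $\tau>0$ such that $u$ is $1$-Lipschitz near $\B_{2\tau}$, $u(0)=0$, and $u\ge-d_S$ on $\B_\tau$. Put $C:=\partial u(0)$, $c(w):=\operatorname{dist}(-C,\R_+w)$ and $\eta(t):=\sup\{d_C(v)\mid v\in\partial u(y),\ y\in\B_t\}$. Then $\eta(t)\to0$ as $t\downarrow0$. While $t(h)\le\tau$, the runner takes an admissible step minimizing $u$ at the new position; afterwards the steps are zero. For $t(h)\le\tau$, Lemma \ref{decrease}(i) gives
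\[
d_S(z(h))\ge-u(z(h))\ge q(h)-\eta(t(h))\,t(h).
\]

Conversely, let $c,z$ be as in Definition \ref{escape}(ii). There is a nondecreasing $e\colon(0,\infty)\to[0,1]$ with $e(0+)=0$ and $q(h)-d_S(z(h))\le t(h)e(t(h))$ for nonempty $h$. Put
\[
\zeta(t):=t^2+\int_0^{2t}e(r)\,dr,\qquad
u(y):=\inf_h\big\{\|y-z(h)\|-q(h)+\zeta(t(h))\big\}.
\]
Each term is at least $t(h)^2-d_S(y)$, and the empty history contributes $\|y\|$. So $u$ is $1$-Lipschitz, $u\ge-d_S$ and $u(0)=0$. Let $0<\delta\le1$ and $\|y\|\le\delta^2/2$. Terms with $t(h)>\delta$ exceed $\|y\|$ and can be discarded. For $t,s\le\delta$ we have $\zeta(t+s)-\zeta(t)\le s(4\delta+2e(4\delta))$. Appending $(w,s)$ to a history as in the previous proof, we obtain
\[
\|v+w\|\ge c(w)-4\delta-2e(4\delta)\quad\text{for all }v\in\widehat\partial u(y),\ w\in K.
\]
Letting $\delta\downarrow0$ gives $\|v+w\|\ge c(w)>0$ for all $v\in\partial u(0)$ and $w\in K$.
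\end{proof}

\section{Optimality conditions at infinity}\label{S3}

From now on the constraints of \eqref{P} are fixed, $\F$ is unbounded, and each $g_j$ is Lipschitz at infinity. An \emph{objective} is a finite family $f=(f_1,\dots,f_m)$, of any length, of functions that are Lipschitz at infinity. We put $\varphi_*:=\inf_\F\varphi$, $\psi:=\max\{0,g_1,\dots,g_p\}$ and
\[
K_\infty:=\bigcup_{\beta\in\R^p_+}\Big(\sum_{j=1}^p\beta_j\partial g_j(\infty)+N_\Omega(\infty)\Big).
\]
Thus \eqref{KKT} means that $0\in\sum_i\alpha_i\partial f_i(\infty)+K_\infty$ for some $\alpha\in\Delta_m$.

\begin{definition}
The \emph{no-escape condition} (NE) holds if $\F$ is not $K_\infty$-escapable at infinity.
\end{definition}

Our main theorem identifies (NE) as the weakest constraint qualification at infinity.

\begin{theorem}\label{main}
The following statements are equivalent.
\begin{enumerate}[\rm(i)]
\item Condition {\rm(NE)} holds.
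\item \eqref{KKT} holds for every objective such that $\varphi_*$ is finite and $\varphi(x_k)\to\varphi_*$ for some sequence $x_k\to\infty$ in $\F$.
\item \eqref{KKT} holds for every objective with $\lambda_\F(\varphi)=0$.
\end{enumerate}
If {\rm(NE)} fails, then \eqref{KKT} fails for a single Lipschitz function whose infimum on $\F$ is finite and not attained.
\end{theorem}

\begin{proof}
Assume (i) and let $\lambda_\F(\varphi)=0$. Apply Proposition \ref{dual} to a Lipschitz function equal to $\varphi$ outside a ball. It gives $0\in\partial\varphi(\infty)+K_\infty$, and the maximum rule yields (iii). Every objective in (ii) has $\lambda_\F(\varphi)=0$, so (iii) implies (ii).

If (i) fails, Proposition \ref{dual} and Lemma \ref{flat} give a Lipschitz function $\phi$ with $\phi>0$ on $\F$, $\inf_\F\phi=0$ and $0\notin\partial\phi(\infty)+K_\infty$. Its minimizing sequences tend to infinity, so (ii) fails.
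\end{proof}

The next theorem gives criteria in which the game no longer appears.

\begin{theorem}\label{explicit}
\begin{enumerate}[\rm(a)]
\item Condition {\rm(NE)} holds if $N_\F(\infty)\subset K_\infty$. It also holds if, for some $\kappa\ge0$,
\begin{equation}\label{sub}
d_\F(x)\le\kappa\psi(x)+o(\|x\|)\quad\text{as }x\to\infty\text{ in }\Omega.
\end{equation}
Condition \eqref{CQ} implies \eqref{sub}.
\item Suppose that $d_\F(x)-d_A(x)=o(\|x\|)$ as $x\to\infty$, for a closed cone $A$. Then {\rm(NE)} depends only on $A$ and $K_\infty$. If $A$ is convex, {\rm(NE)} is equivalent to
\begin{equation}\label{convex}
\{w\in A^\circ\mid\langle w,a\rangle=0\}\subset K_\infty\quad\text{for all }a\in A\setminus\{0\}.
\end{equation}
\item Suppose that $K_\infty$ is closed and convex. Then {\rm(NE)} fails if and only if there are $c>0$ and $1$-Lipschitz curves $\gamma_k\colon[0,\infty)\to\R^n$ such that $\gamma_k(0)\in\F$, $\gamma_k(0)\to\infty$, $\gamma_k'\in K_\infty^\circ$ a.e., and $d_\F(\gamma_k(t))\ge ct-1$ for all $t\ge0$.
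\end{enumerate}
\end{theorem}

\begin{proof}
(a) We verify statement (ii) of Theorem \ref{main}. If $N_\F(\infty)\subset K_\infty$, it follows from the Fermat and maximum rules at infinity. Assume \eqref{sub}, and let $u$ be an $L$-Lipschitz function equal to $\varphi$ outside a ball. Then $\inf_\F u$ is finite and $u\ge\inf_\F u-Ld_\F$. Hence $\lambda_\Omega(u+L\kappa\psi)\ge0$, and the sequence $x_k$ shows that equality holds. Lemma \ref{flat} and the sum and maximum rules give \eqref{KKT}.

Now assume \eqref{CQ}; we argue as in \cite{Tuyen}. By the maximum rule and compactness, there are $\mu,R>0$ such that $\|v+w\|>\mu$ whenever $y\in\Omega\setminus(\F\cup\B_R)$, $v\in\partial\psi(y)$ and $w\in N_\Omega(y)$. We take $R$ so large that $\psi$ is Lipschitz outside $\B_R$. For $x\in\Omega$, let $y$ minimize $\psi+\mu\|\cdot-x\|$ on $\Omega$. By the Fermat rule and comparison with $x$,
\begin{equation}\label{eb}
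y\in\F\cup\B_R,\qquad\mu\|y-x\|\le\psi(x).
\end{equation}
Thus $d_\F\le\psi/\mu+R+d_\F(0)$ on $\Omega$.

(b) Projecting from $\F$ to $A$ and from $A$ to $\F$ shows that $\lambda_\F(u)=\lambda_A(u)$ for every Lipschitz $u$. By Proposition \ref{dual}, (NE) therefore means that $0\in\partial u(\infty)+K_\infty$ whenever $u$ is Lipschitz and $\lambda_A(u)=0$. Let $A$ be convex. The union of the left-hand sides in \eqref{convex} is $N_A(\infty)$, so \eqref{convex} implies (NE) by Lemma \ref{flat}. Conversely, if $w$ belongs to this union, then $u=-\langle w,\cdot\rangle$ has $\lambda_A(u)=0$, and (NE) gives $w\in K_\infty$.

(c) If the curves exist, the runner follows them, with the constant rate $\min\{c,1\}$. Conversely, suppose that (NE) fails. By Theorem \ref{main} there are a $1$-Lipschitz $u\ge-d_\F$ with $0\notin\partial u(\infty)+K_\infty$ and points $x_k\to\infty$ in $\F$ with $u(x_k)\le1$. As $K_\infty$ is closed, there are $c,R>0$ such that $\|v+w\|\ge c$ for $w\in K_\infty$, $v\in\partial u(y)$ and $\|y\|\ge R-1$.

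Starting at $y_0=x_k$, apply Lemma \ref{decrease}(i) repeatedly with $P=K_\infty$ and $s=1/N$. Up to and including the first vertex in $\B_R$, we get $u(y_i)\le1-ci/N$. Such a vertex would give $\min_{\B_R}u\le1-c(\|x_k\|-R)$, which is false for large $k$. So for these $k$ the construction never stops. Interpolate linearly, placing $y_i$ at time $i/N$, and let $N\to\infty$. The Arzel\`a--Ascoli theorem gives a $1$-Lipschitz curve $\gamma_k$ with increments in $K_\infty^\circ$ and $d_\F(\gamma_k(t))\ge-u(\gamma_k(t))\ge ct-1$.
\end{proof}

\begin{remark}
The error bound at infinity of \cite{Tuyen} is \eqref{sub} without the term $o(\|x\|)$. The hypothesis of (b) holds, with $A$ the asymptotic cone, whenever $\F$ is convex or semialgebraic. Indeed, in both cases the equi-Lipschitz functions $d_\F(r\,\cdot)/r$ converge pointwise as $r\to\infty$. In particular, \eqref{convex} is the exact criterion for every convex feasible set.
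\end{remark}

We illustrate both outcomes of this criterion.

\begin{example}
Let $\Omega=\R^2$.

(i) Take $g_1(x)=-x_1$ and $g_2(x)=x_1(x_2-x_1^2)/(1+\|x\|^2)^2$. Then
\[
\F=\{x_1=0\}\cup\{x_1\ge0,\ x_2\le x_1^2\},\qquad A=\R_+\times\R,\qquad K_\infty=\R_-\times\{0\}.
\]
So \eqref{convex} holds. However, \eqref{CQ} fails because $\partial g_2(\infty)=\{0\}$. The error bound at infinity fails along the points $(1,t)$ as $t\to+\infty$. Also $(1,0)\in N_\F(\infty)\setminus K_\infty$.

(ii) Take the single convex constraint $g_1(x)=\|x\|-x_2-1$, which has a Slater point. Then $A=\{0\}\times\R_+$ and $K_\infty=\{w_2<0\}\cup\{0\}$. The vector $(1,0)$ violates \eqref{convex}. Hence \eqref{KKT} fails for some Lipschitz function with a finite unattained infimum.
\end{example}

The next example shows that the usual cones do not determine (NE).

\begin{example}\label{spiral}
Write $x=(y,x_3,x_4)\in\Omega=\mathbb C\times\R^2$, and consider the circles and the spiral
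\[
D_1:=\{0\}\cup\bigcup_{l\in\mathbb Z}\{|y|=2^l\},\qquad
D_2:=\{0\}\cup\{re^{\mathrm i\log r}\mid r>0\}.
\]
For $D=D_1$ or $D_2$, let $g_1(x)=d_D(y)/(1+\|x\|^2)$ and $g_2(x)=-x_3$. Then $\F=D\times\R_+\times\R$. In both cases $K_\infty=\{0\}\times\R_-\times\{0\}$, $N_\F(\infty)=\mathbb C\times\R_-\times\{0\}$, and the asymptotic cone of $\F$ is $K_\infty^\circ$.

For $D_1$, a curve as in Theorem \ref{explicit}(c) would keep $x_3\ge0$. For $t>1/c$ its $y$-component would remain in one annulus, so $d_\F$ would be bounded along it. Hence (NE) holds, although \eqref{sub} fails at the points $(3\cdot2^l,0,0)$.

For $D_2$, take $\gamma_k(t)=(-re^{\mathrm i\log r},0,k)$ with $r=t/\sqrt2$. These curves have unit speed. By self-similarity $d_\F(\gamma_k(t))=r\,d_{D_2}(-1)$, and $-1\notin D_2$. Hence (NE) fails.
\end{example}

We turn to the strength of the conclusion. Under \eqref{CQ}, the hypothesis on minimizing sequences in \cite[Theorem 3.1]{TBK} is superfluous.

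\begin{proposition}\label{always}
If $p\ge1$ and \eqref{CQ} holds, then \eqref{KKT} holds for every objective with $\varphi_*$ finite.
\end{proposition}

\begin{proof}
Let $\bar g:=\max_jg_j$. Since $\F$ is unbounded, $\lambda_\Omega(\bar g)\le0$. Equality would contradict \eqref{CQ}, by Lemma \ref{flat} and the maximum rule. So $\lambda_\Omega(\bar g)<0$. As in the proof of Theorem \ref{explicit}(a), there is $\kappa\ge0$ with $\lambda_\Omega(\varphi+\kappa\psi)\ge0$.

The function $\theta\mapsto\lambda_\Omega(\varphi+\kappa\psi+\theta\bar g)$ is continuous, because $\bar g(x)=O(\|x\|)$. A sequence realizing $\lambda_\Omega(\bar g)$ shows that it is negative for large $\theta$. It therefore vanishes at some $\theta\ge0$. For large $\|y\|$, the chain rule \cite[Theorem 10.49]{RW} gives $\partial(\kappa\psi+\theta\bar g)(y)\subset[\theta,\theta+\kappa]\,\partial\bar g(y)$. Lemma \ref{flat} and the sum and maximum rules now yield \eqref{KKT}.
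\end{proof}

The existence results \cite[Theorems 3.2, 4.2 and 4.3]{TBK} assume \eqref{CQ} together with a condition that excludes \eqref{KKT}. For $p\ge1$, their hypotheses therefore cannot be met. We repair this by localizing the subgradients and adding complementary slackness.

\begin{definition}
A \emph{frame} is a sequence $\xi=(x_k,r_k)$ with $x_k\in\F$ and $0<r_k\le\|x_k\|\le\|x_{k+1}\|/3$, such that the sets $(\F-x_k)/r_k$ converge in the Painlev\'e--Kuratowski sense. Their limit is denoted by $S_\xi$. The set $\partial u(\xi)$ consists of all limits of vectors $v_l\in\partial u(y_l)$, where $k_l\to\infty$ and $\|y_l-x_{k_l}\|=o(r_{k_l})$. The cone $N_\Omega(\xi)$ is defined likewise. Put
\[
J(\xi):=\Big\{j\ \Big|\ \limsup_{k\to\infty}\frac{g_j(x_k)}{r_k}=0\Big\},\qquad
K_\xi:=\sum_{j\in J(\xi)}\R_+\partial g_j(\xi)+N_\Omega(\xi).
\]
Condition (NE$_\xi$) holds if $S_\xi$ is not $K_\xi$-escapable at the origin.
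\end{definition}

Every sequence $(x_k,r_k)$ with $x_k\to\infty$ in $\F$ and $0<r_k\le\|x_k\|$ has a subsequence that is a frame \cite[Theorem 4.18]{RW}. The sets $\partial u(\xi)$ and $N_\Omega(\xi)$ are contained in $\partial u(\infty)$ and $N_\Omega(\infty)$. If $x_k/\|x_k\|$ converges, they are also contained in the directional sets of \cite{KTN}.

\begin{theorem}\label{local}
For a frame $\xi$, the following statements are equivalent.
\begin{enumerate}[\rm(i)]
\item Condition {\rm(NE$_\xi$)} holds.
\item For every objective with $\varphi_*$ finite and $\varphi(x_k)-\varphi_*=o(r_k)$, there are $\alpha\in\Delta_m$ and $\beta\in\R^p_+$ such that
\begin{equation}\label{KKTxi}
0\in\sum_{i=1}^m\alpha_i\partial f_i(\xi)+\sum_{j\in J(\xi)}\beta_j\partial g_j(\xi)+N_\Omega(\xi),
\end{equation}
and $\alpha_i=0$ unless $\limsup_k(f_i(x_k)-\varphi_*)/r_k=0$.
\end{enumerate}
In {\rm(ii)} it suffices to consider $m=1$ and $\varphi$ Lipschitz on $\R^n$.
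\end{theorem}

\begin{proof}
Assume (i). For large $k$, the functions $u_k(y):=(\varphi(x_k+r_ky)-\varphi_*)/r_k$ are equi-Lipschitz on $\B_{1/2}$, and $u_k(0)\to0$. A subsequence converges uniformly on $\B_{1/2}$ to some $u$ with $u(0)=0$. Since $u_k\ge0$ on $(\F-x_k)/r_k$, the origin is a local minimizer of $u$ on $S_\xi$. Proposition \ref{dual0} gives $v\in\partial u(0)$ with $-v\in K_\xi$.

Choose $y_l\to0$ and $v_l\to v$ with $v_l\in\widehat\partial u(y_l)$. The point $y_l$ is a strict local minimizer of $u-\langle v_l,\cdot\rangle+\|\cdot-y_l\|/l$. Hence, for some $k_l\ge l$, the same expression with $u_{k_l}$ in place of $u$ has a local minimizer $y_l'\in\B_{1/l}(y_l)$. By the Fermat and sum rules, $v_l$ is within $1/l$ of $\partial\varphi(x_{k_l}+r_{k_l}y_l')$. Apply the maximum rule at these points and pass to a subsequence. This gives $v\in\sum_i\alpha_i\partial f_i(\xi)$ with $\alpha\in\Delta_m$. If $\alpha_i>0$, the index $i$ is eventually active at these points, so $f_i(x_{k_l})-\varphi_*=o(r_{k_l})$. This proves (ii).

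Suppose that (i) fails. Proposition \ref{dual0} gives a $1$-Lipschitz $u\ge-d_{S_\xi}$ with $u(0)=0$ and $0\notin\partial u(0)+K_\xi$. By set convergence, there are $\varepsilon_k\ge0$ with $\varepsilon_k\to0$ and $d_{S_\xi}\le\varepsilon_k$ on $\B_1\cap((\F-x_k)/r_k)$. The balls $\B_{r_k/3}(x_k)$ are pairwise disjoint. Let $\varphi$ vanish outside them, and put
\[
\varphi(x_k+r_ky):=r_k\min\{1,2-6\|y\|\}\,(u(y)+\varepsilon_k)\quad\text{for }\|y\|\le1/3.
\]
Then $\varphi$ is Lipschitz, $\varphi\ge0$ on $\F$, $\varphi(x_k)=o(r_k)$ and $\partial\varphi(\xi)=\partial u(0)$. So (ii) fails.
\end{proof}

The following criteria parallel Theorem \ref{explicit}. Part (b) is Abadie's condition with rays replaced by curves.

\begin{proposition}\label{localcrit}
Let $\xi$ be a frame.
\begin{enumerate}[\rm(a)]
\item Condition {\rm(NE$_\xi$)} holds if, for some $\kappa,\tau>0$, one has $d_\F\le\kappa\psi+o(r_k)$ uniformly on $\Omega\cap\B_{\tau r_k}(x_k)$. This is the case for every frame under \eqref{CQ} or under an error bound at infinity.
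\item Let $K_\xi$ be closed and convex. Then {\rm(NE$_\xi$)} holds if and only if
\[
\liminf_{t\downarrow0}d_{S_\xi}(\gamma(t))/t=0
\]
for every Lipschitz curve $\gamma$ with $\gamma(0)=0$ and $\gamma'\in K_\xi^\circ$ a.e. If $S_\xi$ is convex or semialgebraic, this means $K_\xi^\circ\subset T_{S_\xi}(0)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $\varphi$ be $L$-Lipschitz with $\varphi(x_k)-\varphi_*=o(r_k)$. Since $\varphi\ge\varphi_*-Ld_\F$, there are $\varepsilon_k>0$ tending to $0$ such that $x_k$ minimizes $\varphi+L\kappa\psi$ on $\Omega\cap\B_{\tau r_k}(x_k)$ up to an error $\varepsilon_k^2r_k$. Let $y_k$ minimize $\varphi+L\kappa\psi+\varepsilon_k\|\cdot-x_k\|$ on this set. Then $\|y_k-x_k\|\le\varepsilon_kr_k$, and for large $k$
\[
0\in\partial\varphi(y_k)+L\kappa\,\partial\psi(y_k)+N_\Omega(y_k)+\B_{\varepsilon_k}.
\]
The maximum rule for $\psi$ involves only indices with $g_j(y_k)\ge0$, and these satisfy $0\ge g_j(x_k)\ge-O(\varepsilon_kr_k)$. Passing to a subsequence gives $0\in\partial\varphi(\xi)+K_\xi$. Theorem \ref{local} now yields (NE$_\xi$).

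An error bound at infinity gives the hypothesis with $\tau=1/2$. Under \eqref{CQ}, let $\ell$ be a Lipschitz constant of $\psi$ at infinity and take $\tau(1+\ell/\mu)\le1/2$. For large $k$ and $x\in\Omega\cap\B_{\tau r_k}(x_k)$, the point $y$ in \eqref{eb} has $\|y\|\ge\|x_k\|/2>R$. So $y\in\F$ and $d_\F(x)\le\psi(x)/\mu$.

(b) If a curve has a positive lower limit, rescale time so that it is $1$-Lipschitz. The runner escapes by following it. Conversely, if (NE$_\xi$) fails, take $u$ from the last assertion of Proposition \ref{dual0}. As $K_\xi$ is closed, there are $c,\tau>0$ with $\|v+w\|\ge c$ for $w\in K_\xi$, $v\in\partial u(y)$ and $y\in\B_\tau$. Apply Lemma \ref{decrease}(i) $N$ times from the origin, with $P=K_\xi$ and $s=\tau/N$. As $N\to\infty$, a subsequence of the resulting polygons converges to a curve with increments in $K_\xi^\circ$ and $d_{S_\xi}(\gamma(t))\ge ct$ on $[0,\tau]$.

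If $S_\xi$ is convex or semialgebraic, then $d_{S_\xi}(t\,\cdot)/t\to d_{T_{S_\xi}(0)}$ uniformly on bounded sets as $t\downarrow0$. The vectors $\gamma(t)/t$ stay in a bounded subset of $K_\xi^\circ$, so the inclusion implies the condition on curves. Rays give the converse.
\end{proof}

In particular, under the hypotheses of \cite[Theorem 3.1]{TBK}, every minimizing sequence tending to infinity has a subsequence along which \eqref{KKTxi} holds with $r_k=1$. Only asymptotically active objectives and constraints then carry multipliers.

\section{Applications to vector optimization problems}\label{S4}

For an objective $f$, consider
\begin{equation}\label{VP}
\mathrm{Min}_{\R^m_+}\{f(x)\mid x\in\F\}.\tag{VP}
\end{equation}
As in \cite{TBK}, a point $\bar y$ in the closure of $f(\F)$ is a \emph{weak Pareto value} if no $x\in\F$ has $f_i(x)<\bar y_i$ for all $i$. A point $\bar x\in\F$ is an \emph{$\varepsilon$-weak Pareto solution} if no $x\in\F$ has $f_i(x)<f_i(\bar x)-\varepsilon$ for all $i$; for $\varepsilon=0$ it is a \emph{weak Pareto solution}. It is a \emph{Pareto solution} if no $x\in\F$ has $f(\bar x)-f(x)\in\R^m_+\setminus\{0\}$.

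The first result gives the exact range of validity of \cite[Theorem 4.1]{TBK} and localizes it.

\begin{theorem}\label{vector}
\begin{enumerate}[\rm(a)]
\item Condition {\rm(NE)} holds if and only if \eqref{KKT} holds for every objective $f$ such that $f(x_k)$ tends to a weak Pareto value along some sequence $x_k\to\infty$ in $\F$.
\item Let $\xi$ be a frame satisfying {\rm(NE$_\xi$)}. If each $x_k$ is an $\varepsilon_k$-weak Pareto solution and $\varepsilon_k=o(r_k)$, then \eqref{KKTxi} holds for some $\alpha\in\Delta_m$ and $\beta\in\R^p_+$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) If $f(x_k)$ tends to a weak Pareto value $\bar y$, then $\max_i(f_i-\bar y_i)$ is nonnegative on $\F$ and tends to $0$ along $x_k$. So Theorem \ref{main} applies. The converse follows from the case $m=1$ of that theorem.

(b) The functions $\varphi_k:=\max_i(f_i-f_i(x_k))+\varepsilon_k$ are nonnegative on $\F$ and equi-Lipschitz outside a fixed ball, and $\varphi_k(x_k)=o(r_k)$. The derivation of \eqref{KKTxi} in Theorem \ref{local} applies unchanged to $u_k(y):=\varphi_k(x_k+r_ky)/r_k$.
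\end{proof}

We deduce an existence theorem whose hypotheses can be met in the presence of inequality constraints.

\begin{theorem}\label{exist}
Let $\varphi_*$ be finite. Suppose that every sequence in $\F$ tending to infinity has a subsequence which, with suitable $r_k\ge1$, forms a frame $\xi$ such that {\rm(NE$_\xi$)} holds and \eqref{KKTxi} fails for all $\alpha\in\Delta_m$, $\beta\in\R^p_+$. Then the solution set of \eqref{P} and the weak Pareto solution set of \eqref{VP} are nonempty and compact. The Pareto solution set is nonempty and bounded.
\end{theorem}

\begin{proof}
By Theorem \ref{local}, all minimizing sequences of \eqref{P} are bounded. Lower semicontinuity shows that its solution set $M$ is nonempty and compact. A feasible point that dominates a point of $M$ also lies in $M$. Hence a minimizer of $\sum_if_i$ on $M$ is a Pareto solution. By Theorem \ref{vector}(b), the weak Pareto solution set is bounded. It contains all Pareto solutions, and it is closed because it equals
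\[
\bigcap_{x'\in\F}\ \bigcup_{i=1}^m\{x\in\F\mid f_i(x)\le f_i(x')\}.\qedhere
\]
\end{proof}

The closedness of the Pareto solution set is raised as a question in \cite[Section 5]{TBK}. In the setting of Theorem \ref{exist} it can fail.

\begin{example}
Let $\Omega=\R$, $g_1(x)=-x$, $f_1(x)=x$ and $f_2(x)=\min\{1,|x-2|\}+\max\{x-3,0\}$. Every frame with $r_k=1$ has $S_\xi=\R$, $K_\xi=\{0\}$ and $\partial f_1(\xi)=\partial f_2(\xi)=\{1\}$. So Theorem \ref{exist} applies. The Pareto solution set is $\{0\}\cup(1,2]$.
\end{example}

\section{Conclusions}\label{S5}

For data that are Lipschitz at infinity, the no-escape conditions are the weakest constraint qualifications for the multiplier rule of \cite{TBK} and for its localized form with complementary slackness. The first concerns the feasible set only up to errors of order $o(\|x\|)$. The second concerns its rescaled limits along a minimizing sequence. Our arguments use the Lipschitz property of the objectives throughout, and we do not know the corresponding characterization for objectives that are only lower semicontinuous.

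\begin{thebibliography}{99}

\bibitem{BN} N. X. D. Bao and N. M. Nam, \emph{Convex generalized differentiation at infinity}, arXiv:2606.11538.

\bibitem{CLSW} F. H. Clarke, Yu. S. Ledyaev, R. J. Stern and P. R. Wolenski, \emph{Nonsmooth Analysis and Control Theory}, Springer, 1998.

\bibitem{CKT} N. D. Cuong, A. Y. Kruger and N. H. Thao, \emph{Sequential extremal principle: refinements and applications}, arXiv:2609.11232.

\bibitem{GT} F. J. Gould and J. W. Tolle, \emph{A necessary and sufficient qualification for constrained optimization}, SIAM J. Appl. Math. 20 (1971), 164--172.

\bibitem{HR} G. Haeser and A. Ramos, \emph{Constraint qualifications for Karush--Kuhn--Tucker conditions in multiobjective optimization}, J. Optim. Theory Appl. 187 (2020), 469--487.

\bibitem{JLP} L. Jiao, J. H. Lee and T.-S. Pham, \emph{Optimality conditions at infinity in semialgebraic vector optimization}, Math. Oper. Res., doi:10.1287/moor.2024.0607.

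\bibitem{KTN} L. N. Kien, N. V. Tuyen and T. V. Nghi, \emph{Directional subdifferentials at infinity and its applications}, arXiv:2510.09179.

\bibitem{KNP} D. S. Kim, M. T. Nguyen and T.-S. Pham, \emph{Subdifferentials at infinity and applications in optimization}, arXiv:2307.15861.

\bibitem{KS} N. N. Krasovskii and A. I. Subbotin, \emph{Game-Theoretical Control Problems}, Springer, 1988.

\bibitem{Mord} B. S. Mordukhovich, \emph{Variational Analysis and Applications}, Springer, 2018.

\bibitem{NP} M. T. Nguyen and T.-S. Pham, \emph{Clarke's tangent cones, subgradients, optimality conditions and the Lipschitzness at infinity}, arXiv:2211.08677.

\bibitem{Pham} T.-S. Pham, \emph{Optimality conditions for minimizers at infinity in polynomial programming}, Math. Oper. Res. 44 (2019), 1381--1395.

\bibitem{RW} R. T. Rockafellar and R. J.-B. Wets, \emph{Variational Analysis}, Springer, 1998.

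\bibitem{SV} O. Stein and M. Volk, \emph{Generalized polarity and weakest constraint qualifications in multiobjective optimization}, J. Optim. Theory Appl. (2023), doi:10.1007/s10957-023-02256-7.

\bibitem{Subbotin} A. I. Subbotin, \emph{Generalized Solutions of First-Order PDEs}, Birkh\"auser, 1995.

\bibitem{Tuyen} N. V. Tuyen, \emph{On error bounds and optimality conditions at infinity}, arXiv:2311.01758.

\bibitem{TBK} N. V. Tuyen, K. D. Bae and D. S. Kim, \emph{Optimality conditions at infinity for nonsmooth minimax programming}, arXiv:2405.09869 (version of May 2024).

\bibitem{Zhong} C.-K. Zhong, \emph{On Ekeland's variational principle and a minimax theorem}, J. Math. Anal. Appl. 205 (1997), 239--250.

\end{thebibliography}

\end{document}
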